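# Fastest possible mixing of a Gibbs sampler on an oval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerencsér showed that the coordinate Gibbs sampler needs order $A^2$ steps when its target is a Gaussian ridge of width $1/A$ along the diagonal of the unit square. We determine how much can be gained by bending the ridge into an oval, that is, a smooth closed convex curve of positive curvature.

For every oval, the relaxation time and the mixing time are at least $cA^{2/3}$, where $c$ depends only on bounds for the curvature and its derivatives. The exponent is optimal: small perturbations of a circle, chosen depending on $A$, have relaxation time $O(A^{2/3})$ and mixing time $O(A^{2/3}\log A)$. For a fixed oval, the relaxation time divided by $A^{2/3}$ tends to infinity, but along a subsequence it can do so arbitrarily slowly.

## 1 Introduction

A Gibbs sampler moves along the coordinate axes, so it is expected to be slow when its target lies near a thin set running in other directions. General upper bounds on its mixing time are available under log-concavity [2] or isoperimetric assumptions [8]. For random-walk Metropolis, thin ridges were studied in [3].

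The basic example for the Gibbs sampler is due to Diaconis. Its density is proportional to $\exp(-A^2(u-v)^2)$ on $[0,1]^2$. Gerencsér [6] proved that the mixing time has order $A^2$, and Gerencsér and Ottolini [7] obtained the same order, in Wasserstein distance, for the diagonal of a cube. In both cases the chain diffuses along a straight ridge. We ask how far this order can be lowered when the ridge is a closed convex curve, so that the chain can also jump across it.

An *oval* is a $C^\infty$ simple closed curve $\Gamma\subset(0,1)^2$ with positive curvature. For $A\ge2$, let $\pi$ be the distribution on $[0,1]^2$ whose density at $x$ is proportional to
$$\int_\Gamma \exp(-2A^2|x-y|^2)\,d\ell(y),$$
where $\ell$ is arclength. Replacing $\Gamma$ by the line $u=v$ gives exactly the example of Diaconis. At each step the sampler picks a coordinate by a fair coin and redraws it from its conditional distribution under $\pi$. If $P$ is the transition kernel, put
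$$t_{\rm mix}=\min\Big\{t:\sup_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\le\tfrac14\Big\},\qquad t_{\rm rel}=\big(1-\|P\|_{L^2_0(\pi)}\big)^{-1}.$$

Let $\mathcal O_K$ be the class of ovals whose curvature lies in $[1/K,K]$ and has its first three arclength derivatives bounded by $K$. Every oval belongs to some $\mathcal O_K$.

**Theorem 1.** *For every $K$ there is $c>0$ such that for all $\Gamma\in\mathcal O_K$ and $A\ge2$,*
$$t_{\rm mix}\ge\tfrac12t_{\rm rel}\ge cA^{2/3}.$$

The next two theorems show that this bound is sharp.

**Theorem 2.** *There are $K$ and $C$ such that for every large $A$ some real-analytic oval $\Gamma_A\in\mathcal O_K$ satisfies*
$$t_{\rm rel}\le CA^{2/3},\qquad t_{\rm mix}\le CA^{2/3}\log A.$$

**Theorem 3.**

*(a) For every fixed oval, $A^{-2/3}t_{\rm rel}\to\infty$ as $A\to\infty$.*

*(b) For every function $\omega(A)\to\infty$ there is a fixed oval, as close to a circle in $C^\infty$ as we wish, such that $t_{\rm rel}\le\omega(A)A^{2/3}$ for an unbounded set of $A$.*

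In particular, the least value of $\liminf_{A\to\infty}\log t_{\rm mix}/\log A$ over all ovals is exactly $2/3$. We know of no earlier lower bound covering all ovals. We do not decide whether the logarithm in Theorem 2 is needed.

The exponent arises as follows. Up to small errors, the chain jumps along horizontal and vertical chords of $\Gamma$. Two successive jumps define a circle diffeomorphism $T$, studied by John [9] and now called the chess billiard map. The errors are magnified near the four points where $\Gamma$ is parallel to an axis. If $T$ funnels all orbits through an arc of length $\delta$ at such a point, the errors there randomize the chain in time $A^2\delta^3$. However, smoothness forces the passage through such a funnel to take time at least of order $\delta^{-3/2}$. The two costs balance at $\delta=A^{-4/9}$. Most of the work is to make this argument valid for every rotation number of $T$, with uniform constants.

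Section 2 reduces the lower bound to a problem about functions on the circle. Section 3 develops the estimates for $T$, and Section 4 combines them to prove Theorem 1. Section 5 proves Theorems 2 and 3.

## 2 Preliminaries, reduction to the circle

Fix a regular smooth parametrization $\gamma=(\gamma_u,\gamma_v):\mathbb T=\mathbb R/\mathbb Z\to\Gamma$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on an upper bound for $\|\gamma\|_{C^5}$ and on lower bounds for $|\gamma'|$ and the curvature. With constant-speed parametrizations they are uniform over $\mathcal O_K$. An unmarked norm is the $L^2$ norm for Lebesgue measure.

Let $(S,U,V)$ have density proportional to $|\gamma'(s)|\exp(-2A^2|(u,v)-\gamma(s)|^2)$ on $\mathbb T\times[0,1]^2$. Then $(U,V)\sim\pi$, and $S$ has density $\asymp1$. Given $S=s$, the variables $U,V$ are independent. The conditional density of $U$ on $[0,1]$ is $\asymp A\exp(-2A^2(u-\gamma_u(s))^2)$, and similarly for $V$. Define
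$$Q(f_1,f_2)=\mathbb E\big(f_1(U)-f_2(V)\big)^2,\qquad \Lambda=\inf_{f_1,f_2}\frac{Q(f_1,f_2)}{\operatorname{Var}f_1(U)}.$$
The first assertion below is the usual link between Gibbs sampling and maximal correlation [10].

**Lemma 4.** *We have $2/\Lambda\le t_{\rm rel}\le4/\Lambda$ and $\frac12t_{\rm rel}\le t_{\rm mix}\le Ct_{\rm rel}\log A$.*

*Proof.* On $L^2_0(\pi)$, the operator $P$ is the average of the orthogonal projections $\mathbb E(\cdot\mid U)$ and $\mathbb E(\cdot\mid V)$. If $\varrho$ is the norm of their product, then $\|P\|_{L^2_0}=(1+\varrho)/2$ and $\Lambda=1-\varrho^2$. This gives the first assertion.

For $t=t_{\rm mix}$, the self-adjoint operator $P^t-\pi$ has norm at most $1/2$ on $L^\infty$, hence on $L^1$ and on $L^2$. Thus $1-t/t_{\rm rel}\le(1-1/t_{\rm rel})^t\le1/2$.

For the upper bound, let $k_s$ be the density of $V$ given $S=s$, and let $\pi_v$ be the density of $V$. Put $z=A(v-\gamma_v(s))$. Integrating $k_{s'}$ over $|s'-s|\le1/A$ gives $\pi_v(v)\ge c\exp(-2(|z|+C)^2)$, and therefore $\int k_s^2/\pi_v\le CA$.

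From any state, an update of $v$ draws it from a mixture of the $k_s$. After a subsequent update of $u$, the law of the chain thus has a density with squared $L^2(\pi)$ norm at most $CA$. The same holds with the coordinates exchanged. With probability $15/16$, both coordinates are updated in the first five steps. Contraction in $L^2_0(\pi)$ finishes the proof. ∎

The function $\gamma_u$ has two critical points, both nondegenerate, and $|\gamma_u'|$ is comparable to the distance from them. Let $\sigma$ be the involution of $\mathbb T$ that exchanges points with equal $\gamma_u$ and fixes the critical points. Define $\tau$ in the same way from $\gamma_v$. Both reverse orientation. By the Morse lemma and the implicit function theorem, they are smooth and their $C^3$ norms are at most $C$.

Let $\mathcal C$ be the set of all four critical points, and put
$$T=\sigma\circ\tau,\qquad d(s)=\operatorname{dist}(s,\mathcal C).$$

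**Lemma 5.** *There is $c_0>0$ with the following property. If $F\ge0$ is a nonzero Lipschitz function on $\mathbb T$ whose support avoids $\mathcal C$ and has measure at most $c_0$, then*
$$\Lambda\|F\|^2\le C\big(\|F\circ T-F\|^2+A^{-2}\|F'/d\|^2\big).$$

*Proof.* Define Lipschitz functions on $\mathbb R$ by
$$f_1\circ\gamma_u=F+F\circ\sigma,\qquad f_2\circ\gamma_v=F+F\circ\tau,$$
setting them to zero outside the respective ranges. Then $f_1\circ\gamma_u-f_2\circ\gamma_v=(F\circ T-F)\circ\tau$.

For $y$ in the range of $\gamma_u$, let $\Delta(y)$ be its distance from the nearer endpoint of that range. Since $|\gamma_u'|\asymp(\Delta\circ\gamma_u)^{1/2}$,
$$|\{s:|\gamma_u(s)-y|\le|z|\}|\le C|z|\Delta(y)^{-1/2}.$$
For $|z|\le\Delta(y)/2$ this follows by a change of variables. For larger $|z|$, the left side is at most $C|z|^{1/2}$, which suffices.

Now use $|f_1(a+z)-f_1(a)|^2\le|z|\int_{|y-a|\le|z|}f_1'(y)^2dy$ and integrate against the Gaussian density. This gives
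$$\mathbb E\big(f_1(U)-f_1(\gamma_u(S))\big)^2\le CA^{-2}\int f_1'(y)^2\Delta(y)^{-1/2}dy\le CA^{-2}\|F'/d\|^2.\tag{1}$$
The last step substitutes $y=\gamma_u(s)$ and uses $|\gamma_u'\circ\sigma|\asymp|\gamma_u'|\ge cd$. The same estimate holds for $f_2$. Hence $Q(f_1,f_2)$ is bounded by the right side in the lemma.

For small $c_0$, the variable $f_1(\gamma_u(S))$ vanishes with probability at least $1/2$, so its variance is at least $c\|F\|^2$. By (1),
$$\|F\|^2\le C\operatorname{Var}f_1(U)+CA^{-2}\|F'/d\|^2.$$
Multiply by $\Lambda$, and use $\Lambda\operatorname{Var}f_1(U)\le Q(f_1,f_2)$ and $\Lambda\le1$. ∎

## 3 Dynamics of $T$

We need two properties of $T$. First, a narrow passage for its orbits must also be a long one. Second, each of its return maps has an almost invariant function whose derivative is controlled near the critical orbits. We begin with the standard distortion estimates.

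### 3.1 Closest returns

Lift $T$ to $\mathbb R$ with translation number $\theta\in[0,1)$. The maps $T^j+p$, for $j,p\in\mathbb Z$, commute and have translation numbers $j\theta+p$. If one of them has a strictly larger translation number than another, then it is larger at every point.

We run the Euclidean algorithm on these maps. Put $h_0(x)=x+1$ and $h_1=T$, and let $\alpha_n$ be the translation number of $h_n$. For $n\ge1$, as long as $\alpha_n>0$, define
$$h_{n+1}=h_{n-1}\circ h_n^{-\lfloor\alpha_{n-1}/\alpha_n\rfloor}.$$
Up to an added integer, $h_n=T^{\pm q_n}$. Here $q_0=0$, and $1=q_1\le q_2\le\cdots$ are the continued fraction denominators of $\theta$. Call $n$ a *level* if $\alpha_n>0$. There are finitely many levels exactly when $\theta$ is rational. Set
$$m_n(x)=|h_n(x)-x|,\qquad \mu_n=\min m_n,\qquad M_n=\max m_n.$$
These quantities decrease with $n$, and $\mu_n>0$ exactly when $n$ is a level. For a level $n$, also set
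$$R_n=\int_0^1\frac{dx}{m_n(x)^2},\qquad I_n^k(x)=[h_n^{-k}(x),h_n^k(x)].$$

We will use one elementary observation repeatedly. If $g$ is increasing with $g'\asymp1$, and $y$ lies between $x$ and $g(x)$, then
$$|g(y)-y|=|g(y)-g(x)|+|g(x)-y|\asymp|g(x)-x|.\tag{2}$$

The next lemma collects estimates of Denjoy, Herman and Yoccoz; see [13], which is also the source of the Schwarzian argument. We include the proof because we need rational $\theta$ and uniform constants.

**Lemma 6.** *Let $n$ be a level, $q=q_{n+1}$ and $x\in\mathbb R$.*

*(a) For $k\ge1$, the intervals $T^jI_n^k(x)+p$, with $0\le j<q$ and $p\in\mathbb Z$, cover $\mathbb R$ with multiplicity at most $2k+1$.*

*(b) For $|j|\le4q$, we have $(T^j)'\asymp(T^j)'(x)$ on $I_n^3(x)$. Also $m_r(T^jx)\asymp(T^j)'(x)m_r(x)$ whenever $r\ge n$ and $h_r$ is defined.*

*(c) We have $h_n'\asymp1$ and $h_{n+1}'\asymp1$ on $\mathbb R$, and $m_n\asymp m_n(x)$ on $I_n^3(x)$.*

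*(d) Summing over any $q$ consecutive integers $j$,*
$$\sum_jm_n(T^jx)\asymp1,\qquad\sum_j\frac1{m_n(T^jx)}\asymp R_n.$$

*(e) For $|j|\le4q$, we have $|(\log(T^j)')'|\le C/m_n$.*

*(f) We have $M_n\le Ce^{-cn}$ and $|h_{n+1}''|\le CM_n^{1/2}/\mu_n$.*

*Proof.* (a) By the elementary theory of continued fractions, the numbers $j\theta+p$ in question are distinct, and their consecutive gaps equal $\alpha_n$ or $\alpha_n+\alpha_{n+1}<2\alpha_n$. By the ordering property above, consecutive intervals overlap. Intervals whose translation numbers differ by more than $2k\alpha_n$ are disjoint.

(b) By (a), any $q$ consecutive iterates of $I_n^3(x)$ have total length at most $7$. As $\log T'$ is Lipschitz, the chain rule gives the first claim. The second follows because $h_r$ commutes with $T$ and $h_r(x)\in I_n^1(x)$.

(c) Let $g$ be $h_n$ or $h_{n+1}$. Choose $x_0$ with $g'(x_0)=1$, which is possible since $g-\mathrm{id}$ is periodic. For $y\in I_n^1(x_0)$ and $0\le j<q$, part (b) gives
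$$g'(T^jy)=g'(y)\,\frac{(T^j)'(g(y))}{(T^j)'(y)}\asymp1.$$
By (a), these points $T^jy$ cover the circle. The last claim follows from (2).

(d) Integrate $1$ and $m_n^{-2}$ over the covering in (a), using (c) and $T^jI_n^1(x)=I_n^1(T^jx)$.

(e) The chain rule bounds the left side by $C\sum_{|i|\le4q}(T^i)'$. Apply (b) and (d).

(f) If $n+2$ is a level, then $\alpha_n>2\alpha_{n+2}$, so $h_n>h_{n+2}^2$. By (c), $m_n\ge(1+c)m_{n+2}$. This proves the exponential decay.

Put $N=h_{n+1}''/h_{n+1}'$. The Schwarzian derivative of $h_{n+1}$ is $N'-N^2/2$. Its chain rule, with (b) and (d), gives
$$|N'-N^2/2|\le C\sum_{|j|\le q}\big((T^j)'\big)^2\le CM_n/\mu_n^2.$$
At a maximum of $|N|$ we have $N'=0$. Thus $|N|\le CM_n^{1/2}/\mu_n$ everywhere, and (c) completes the proof. ∎

### 3.2 Passing through a bottleneck

Give the $j$th step of an orbit the conductance $m_n(T^jx)$. By Lemma 6(d), $R_n$ is then comparable to the resistance of an orbit segment of length $q_{n+1}$. We bound it from below in terms of the narrowest step. The estimate is related to the quadratic growth bounds of Polterovich and Sodin [11] and Watanabe [12], where parabolic behavior is also the extreme case.

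**Proposition 7.** *Put $\Theta_n=R_n\mu_n^{3/2}$. Then $\Theta_n\ge c$ at every level. If $\theta$ is irrational, then $\Theta_n\to\infty$.*

*Proof.* Let $n<r$ be levels, and let $x$ minimize the smooth function $m_r=h_r-\mathrm{id}$. By Lemma 6(f), $|m_r''|\le CM_n^{1/2}/\mu_{r-1}$. Taylor's formula gives $m_r\le C\mu_r$ on the interval $J$ with left endpoint $x$ and length
$$|J|=\min\{\mu_n,\ (\mu_r\mu_{r-1})^{1/2}M_n^{-1/4}\}.$$
Since $J\subset I_n^1(x)$, parts (a), (b) and (d) of Lemma 6 yield
$$R_r\ge c\sum_{0\le j<q_{n+1}}\int_{T^jJ}m_r^{-2}\ge\frac{c|J|}{\mu_r^2}\sum_{0\le j<q_{n+1}}\frac1{(T^j)'(x)}\ge\frac{c|J|\mu_n}{\mu_r^2}R_n.$$
Consequently, for a constant $c_*\in(0,1)$,
$$\Theta_r\ge c_*\Theta_n\min\Big\{\frac{\mu_n}{\mu_r},\ \frac{\mu_{r-1}}{\mu_nM_n^{1/2}}\Big\}^{1/2}.\tag{3}$$
In particular $\Theta_{n+1}\ge c_*\Theta_n$, and $\Theta_0=1$. We must prevent the factors $c_*$ from accumulating.

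Put $H=4c_*^{-4}$. By Lemma 6(f), there is $n_0\le C$ such that $M_n^{1/2}\le H^{-3}$ at all levels $n\ge n_0$. For levels $n_0\le n\le r$, inequality (3) gives
$$\Theta_r\ge c_*\Theta_n\min\{\mu_n/\mu_r,H\}^{1/2}\qquad\text{if }r=n+1\text{ or }\mu_n\le H^2\mu_r.\tag{4}$$

If $r\le n_0$, or if $r>n_0$ and $\mu_{n_0}<H\mu_r$, we already obtain $\Theta_r\ge c_*^{n_0+1}$. Otherwise let $n=n(r)\in[n_0,r)$ be the largest index with $\mu_n\ge H\mu_r$.

- If $\mu_n\le H^2\mu_r$, then (4) gives $\Theta_r\ge2\Theta_n$.
- If $\mu_n>H^2\mu_r$, then $\mu_n>H\mu_{n+1}$. Two applications of (4) give $\Theta_r\ge c_*\Theta_{n+1}\ge c_*^2H^{1/2}\Theta_n=2\Theta_n$.

Induction on $r$ proves the uniform bound. For irrational $\theta$ we have $n(r)\to\infty$, so $\liminf\Theta_r\ge2\liminf\Theta_r$. Being positive, this lower limit is infinite. ∎

### 3.3 Almost invariant functions of a return map

Fix a level $n$ and put $q=q_{n+1}$. Choose $G\in\{h_{n+1},h_{n+1}^{-1}\}$ equal to $T^q$ plus an integer. Let $x_*$ minimize $|G(x)-x|$; the minimum is $\mu_{n+1}$.

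Introduce the coordinate $y$ by
$$x=x_*+Ly,\qquad L=m_n(x_*).$$
In this coordinate, write $g(y)=y+b(y)$ for $G$, write $h$ for $h_n$, and write $W$ for $I_n^2(x_*)$. Then $h(0)=1$, $[-c,1+c]\subset W$ and $|W|\le C$.

Let $Z$ be the set of $y\in W$ such that $T^j(x_*+Ly)\in\mathcal C$ modulo $1$ for some $0\le j<2q$. Lemma 6(a) gives $\#Z\le40$. Define
$$D(y)=\min\{1,\operatorname{dist}(y,Z)\},\qquad e(y)=|b(y)b'(y)|+|b(y)|^{3/2}.$$
The quantity $e(y)$ will be the cost of cutting off a test function at $y$.

**Lemma 8.**

*(a) We have $g'\asymp1$ on $\mathbb R$, and $|b|+|b''|\le C$ on $W$.*

*(b) On $W$, we have $|b'|\le C(D+|b|)$.*

*(c) For a constant $C_0$, both $e(0)$ and $e(1)$ are at most $C_0(\mu_{n+1}/\mu_n)^{3/2}$.*

*Proof.* Part (a) follows from Lemma 6(c),(e).

(b) Let $z\in Z$, with corresponding index $j$. Let $\iota$ be the lift of $\sigma$ or $\tau$ that fixes $T^j(x_*+Lz)$. On the circle, $\iota T\iota=T^{-1}$. Comparing translation numbers shows that this also holds on the line.

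Let $\kappa$ be the map $T^{-j}\iota T^j=\iota T^{2j}$, written in the coordinate $y$. It fixes $z$ and satisfies $g\kappa g=\kappa$. Differentiation at $z$ gives
$$g'(g^{-1}z)\,g'(z)=\kappa'(z)/\kappa'(gz).$$
By Lemma 6(b),(c),(e), both $\log g'$ and $\log|\kappa'|$ are $C$-Lipschitz on the rescaled $I_n^3(x_*)$. This interval contains $g^{\pm1}z$, and $|g^{\pm1}z-z|\le C|b(z)|$. Taking logarithms, we obtain $|b'(z)|\le C|b(z)|$. The claim follows since $b$ and $b'$ are $C$-Lipschitz on $W$.

(c) By the choice of $x_*$, we have $|b(0)|\le\mu_{n+1}/\mu_n\le1$ and $b(0)b'(0)=0$. From $gh=hg$ we get $|b(1)|\asymp|b(0)|$. If $b(0)\ne0$, then $g'(0)=1$, and Lemma 6(e) gives
$$g'(1)=h'(g(0))/h'(0)=1+O(|b(0)|).$$
Both bounds follow. ∎

For a compactly supported Lipschitz function $\chi$, the Cauchy–Schwarz inequality and (2) give
$$\|\chi\circ g-\chi\|^2\le\int|b(y)|\,\Big|\int_y^{g(y)}\chi'(t)^2dt\Big|\,dy\le C\int b^2\chi'^2.\tag{5}$$

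Call $f$ *admissible* if it is Lipschitz, nonnegative and nonzero, and its support lies in $[0,1]\setminus Z$ and has measure at most $c_1$. The small constant $c_1$ is fixed in Lemma 11. We will obtain admissible functions by cutting off the following invariant function.

**Lemma 9.** *Suppose $b(y_0)\ne0$, and let $J_k$ be the interval between $g^k(y_0)$ and $g^{k+1}(y_0)$. Let $E\subset W$ be a union of consecutive intervals $J_k$, including $J_0$. There is $\Psi:\mathbb R\to[0,1]$, smooth on $E$, such that $\Psi\circ g=\Psi$ and*
$$\int_{J_k}\Psi^2\ge c|J_k|\quad\text{for }J_k\subset E.$$
*Its support in $E$ has measure at most $c_1$, and on that support*
$$|\Psi'|\le C/|b|,\qquad D\ge c|b|.$$

*Proof.* The intervals $J_k\subset E$ have disjoint interiors and total length at most $C$. Lemma 8(a) therefore gives $(g^k)'\asymp|J_k|/|J_0|$ on $J_0$. By (2), $|b|\asymp|J_k|$ on $J_k$.

Pull the points of $Z\cap E$ back to $J_0$. They divide it into at most $41$ intervals. In the middle third of the longest one, place a standard bump of height $1$ whose width is a small fixed multiple of $|J_0|$. Extend it by $\Psi\circ g=\Psi$, and by zero outside $\bigcup_kJ_k$. All the claims follow from the distortion bound. ∎

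**Proposition 10.** *If $\lambda>0$ and $\max\{e(0),e(1)\}\le\lambda\le C_0$, there is an admissible $f$ with*
$$\|f\circ g-f\|^2\le C\lambda\|f\|^2,\qquad\|f'/D\|^2\le C\lambda^{-2}\|f\|^2.$$

*Proof.* Choose a closed interval $B\subset(0,1)$ of length $1/200$ on which $D\ge1/200$. Let $B'$ be its middle third.

If $|b|\le\sqrt\lambda$ on $B'$, a bump of fixed small width in $B'$ works, by (5). It also works if $\lambda$ is bounded below by a constant. We may therefore assume that $\lambda$ is small and that $|b(y_0)|>\sqrt\lambda$ for some $y_0\in B'$.

*Choosing the support.* Call $y\in[0,1]$ a *stop* if either

- $y\in B$ and $|b(y)|\le\lambda$, or
- $y\notin\operatorname{int}B$ and $e(y)\le\lambda$.

The stops form a closed set containing $0$ and $1$, but not $y_0$. Let $y_-<y_0<y_+$ be the nearest stops, and put $w=y_+-y_-$. At every stop, $|b|\le\lambda^{2/3}$ and $e\le C\lambda$. Since $b$ is Lipschitz, $w\ge c\sqrt\lambda$.

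We claim that
$$e(y_\pm)\le C\lambda w,\qquad|b(y_\pm)|^{1/2}\le Cw.\tag{6}$$
If $[y_-,y_+]\not\subset\operatorname{int}B$, then $w\ge1/600$ and the claim is immediate. Otherwise $b(y_-)=b(y_+)\in\{\lambda,-\lambda\}$, because $b$ has no zero between these points. Rolle's theorem then gives $|b'(y_\pm)|\le Cw$, and (6) follows.

On $[y_-,y_+]$ we have $|b|(D+|b|^{1/2})\ge c\lambda$. Inside $B$ this follows from $D\ge1/200$, and outside $B$ it follows from Lemma 8(b). Hence
$$|b|\ge c\min\{\lambda/D,\lambda^{2/3}\}\quad\text{on }[y_-,y_+].\tag{7}$$

*The function.* Put $r_\pm=b(y_\pm)^2/e(y_\pm)$. Then $c|b(y_\pm)|\le r_\pm\le|b(y_\pm)|^{1/2}\le Cw$. Define
$$\chi(y)=\min\Big\{1,\frac{y-y_-}{r_-},\frac{y_+-y}{r_+}\Big\}$$
on $[y_-,y_+]$, and $\chi=0$ elsewhere. At points of this interval within distance $r_\pm$ of $y_\pm$, Taylor's formula gives $|b|\le C|b(y_\pm)|$. Consequently,
$$|\chi'|\le C/|b|,\qquad\int b^2\chi'^2\le C\big(e(y_-)+e(y_+)\big)\le C\lambda w.\tag{8}$$

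Let $E$ be the union of the intervals $J_k$ that meet $[y_-,y_+]$. It extends at most $C\lambda^{2/3}$ beyond this interval, so $E\subset W$. Take $\Psi$ from Lemma 9. The function $f=\chi\Psi$ is admissible once we know it is nonzero.

*Its norm.* If $y$ is in the middle third of $[y_-,y_+]$, then $g(y)$ and $g^{-1}(y)$ lie in this interval at distance at least $cw$ from its ends. Indeed, $g'\asymp1$, and $g^{\pm1}$ moves the ends by at most $C\lambda^{2/3}$, which is small compared with $w$. Thus $\chi\ge c$ on every $J_k$ meeting the middle third, and $\|f\|^2\ge cw$.

*The two estimates.* By the invariance of $\Psi$, together with (5) and (8),
$$\|f\circ g-f\|^2\le\|\chi\circ g-\chi\|^2\le C\lambda w.$$

On the support of $f$ we have $|f'|\le C/|b|$. If $[y_-,y_+]\subset\operatorname{int}B$, then $|b|D\ge c\lambda$ there, so $\|f'/D\|^2\le C\lambda^{-2}w$.

Otherwise $w\ge1/600$. On the support, (7) and $D\ge c|b|$ imply $D\ge c\lambda^{2/3}$. Using (7) again, and $\#Z\le40$, we get
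$$\|f'/D\|^2\le C\lambda^{-2}+C\lambda^{-4/3}\int_{[0,1]\cap\{D\ge c\lambda^{2/3}\}}D^{-2}\le C\lambda^{-2}.$$
In both cases the proposition follows from $\|f\|^2\ge cw$. ∎

## 4 Overall lower bound

We now spread an admissible function along the orbit of $T$. Its failure to be invariant under $g$ is shared among the $q$ steps in proportion to their resistances.

**Lemma 11.** *If $c_1$ is small enough, then at every level $n$, every admissible $f$ satisfies*
$$\Lambda\|f\|^2\le C\Big(\frac{\|f\circ g-f\|^2}{R_n}+\frac{\|f'/D\|^2}{A^2\mu_n^3}\Big).$$

*Proof.* Put $L_j=m_n(T^jx_*)\ge\mu_n$. For $0\le j\le2q$, the map $y\mapsto T^j(x_*+Ly)$ has derivative $\asymp L_j$ on $W$. The images of $W$ under these maps have bounded overlap on the circle. Also $L_{j+q}\asymp L_j$, by Lemma 6(c).

Define weights by
$$\nu_j=\frac{L_j^{-1}}{\sum_{0\le i<q}L_i^{-1}}\quad(0\le j<q),\qquad a_j=\sum_{0\le i<j}\nu_i,\quad a_{q+j}=1-a_j\quad(0\le j\le q).$$
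Thus $a_0=a_{2q}=0$. Set
$$\tilde f(x)=\sum_{p\in\mathbb Z}f\Big(\frac{x-x_*-p}{L}\Big),\qquad F=\sum_{j=0}^{2q-1}a_j\,\tilde f\circ T^{-j}.$$

The support of $F$ avoids $\mathcal C$. By Lemma 6(d), it has measure at most $Cc_1$, and we fix $c_1$ so that this is at most $c_0$. All the terms are nonnegative and $a_j^2+a_{q+j}^2\ge1/2$. Hence $\|F\|^2\ge c\|f\|^2$.

Summation by parts gives
$$F\circ T-F=\sum_{j=0}^{q-1}\nu_j\,(\tilde f-\tilde f\circ T^{-q})\circ T^{-j}.$$
The function in parentheses is the periodization of the rescaled $f-f\circ g^{-1}$, which is supported in $W$. By bounded overlap and Lemma 6(d),
$$\|F\circ T-F\|^2\le C\sum_{j<q}\nu_j^2L_j\,\|f-f\circ g^{-1}\|^2\le\frac C{R_n}\|f\circ g-f\|^2.$$

Finally, let $y\in[0,1]\setminus Z$ and put $s_j=T^j(x_*+Ly)$ for $0\le j<2q$. A critical point lies either in the image of $Z$ or outside the image of $W$. Therefore $d(s_j)\ge c\mu_nD(y)$. By Lemma 6(a), an arc of length $\mu_n$ contains at most $C$ of the points $s_j$. Grouping them by distance from $\mathcal C$ gives $\sum_jd(s_j)^{-2}\le C(\mu_nD(y))^{-2}$. It follows that
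$$\|F'/d\|^2\le C\int f'(y)^2\sum_j\frac1{L_jd(s_j)^2}\,dy\le C\mu_n^{-3}\|f'/D\|^2.$$
Apply Lemma 5. ∎

*Proof of Theorem 1.* Let $0<\delta\le1$, and let $n$ be the last level with $\mu_n\ge\delta$. Such a level exists because $\mu_0=1$ and $\mu_n$ either reaches zero or tends to zero. Then $\mu_{n+1}<\delta$.

By Lemma 8(c), Proposition 10 applies with $\lambda=C_0(\delta/\mu_n)^{3/2}$. Substituting its conclusion into Lemma 11, we obtain
$$\Lambda\le C\Big(\frac{\delta^{3/2}}{\Theta_n}+\frac1{A^2\delta^3}\Big).\tag{9}$$
Proposition 7 gives $\Theta_n\ge c$. The choice $\delta=A^{-4/9}$ yields $\Lambda\le CA^{-2/3}$, and Lemma 4 completes the proof. ∎

There is no circularity in the constants. The choice of $c_1$ uses only Lemmas 5 and 6, and the constants in Lemma 9 and Proposition 10 are chosen afterwards. None of them depends on $n$, $\theta$ or $A$.

## 5 Further estimates

The same two costs also give an upper bound, provided the narrow passage is at a critical point.

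**Proposition 12.** *If $n$ is a level and $\gamma_u'(z)=0$, then*
$$t_{\rm rel}\le C\big(R_n+A^2m_n(z)^3\big).$$

*Proof.* Given $f_1,f_2$, write $Q=Q(f_1,f_2)$ and put
$$F_1(s)=\mathbb E(f_1(U)\mid S=s),\quad F_2(s)=\mathbb E(f_2(V)\mid S=s),\quad\mathcal V(s)=\operatorname{Var}(f_1(U)\mid S=s).$$
Conditional independence gives $\|F_1-F_2\|^2+\int\mathcal V\le CQ$. Since $F_1\circ\sigma=F_1$ and $F_2\circ\tau=F_2$, it follows that $\|F_1\circ T-F_1\|^2\le CQ$.

Differentiating the truncated Gaussian density gives
$$F_1'(s)=4A^2\gamma_u'(s)\operatorname{Cov}(f_1(U),U\mid S=s).$$
As $\operatorname{Var}(U\mid S)\le CA^{-2}$, we have $F_1'^2\le CA^2\gamma_u'^2\,\mathcal V$.

Put $I=I_n^1(z)$ and $m=m_n(z)$. Then $|I|\asymp m$, and $|\gamma_u'|\le Cm$ on $I$. If $\bar F$ is the average of $F_1$ on $I$, the Poincaré inequality on this interval gives
$$\frac1m\int_I(F_1-\bar F)^2\le Cm\int_IF_1'^2\le CA^2m^3Q.$$

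Put $L_i=m_n(T^iz)$, and let all the following sums range over $0\le i<q_{n+1}$. For $0\le j<q_{n+1}$, telescoping and the Cauchy–Schwarz inequality give
$$\frac1m\int_I(F_1\circ T^j-F_1)^2\le\Big(\sum_iL_i^{-1}\Big)\sum_i\frac{L_i}m\int_I(F_1\circ T-F_1)^2\circ T^i\le CR_nQ,$$
where the last step uses Lemma 6(a),(b),(d).

The intervals $T^jI$ cover the circle, and $\sum_iL_i\le C$. The last two displays therefore imply $\|F_1-\bar F\|^2\le C(R_n+A^2m^3)Q$. Since $R_n\ge1$, the same bound holds for $\operatorname{Var}f_1(U)=\operatorname{Var}F_1(S)+\mathbb E\mathcal V(S)$. Apply Lemma 4. ∎

Taking $n=0$ gives $t_{\rm rel}\le CA^2$ for every oval. For a circle, $T$ is the half-turn, and Lemma 5 with a fixed $T$-invariant function shows that $t_{\rm rel}\asymp A^2$. We now perturb this slowest example into a fastest one.

Call a parametrization *linear with angle $\theta$* if $\sigma(s)=-s$ and $\tau(s)=-\theta-s$, so that $T(s)=s+\theta$. Call it *linearizable* if it becomes linear after a smooth reparametrization. The usual parametrization of a circle is linear with angle $1/2$.

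**Lemma 13.** *Let $\gamma$ be linear with angle $p/q\in[0,1)$, in lowest terms. For $\eta>0$ and $0<\beta\le1$, let $\phi^t$ be the flow of the vector field*
$$\xi(s)=\eta\big(\beta+\sin^2(\pi qs)\big),$$
*and put $\tilde\gamma=(\gamma_u,\gamma_v\circ\phi^{1/2})$. Then $\tilde\gamma\to\gamma$ in $C^\infty$ as $\eta\to0$, uniformly in $\beta$.*

*For small $\eta$, the curve $\tilde\gamma$ is a linearizable oval. If moreover $\beta=A^{-4/9}$ and $A$ is large, its relaxation time is at most $C(\gamma,\eta)A^{2/3}$.*

*Proof.* The convergence follows from the smooth dependence of flows on parameters. Being an oval is an open condition.

The function $\xi$ is invariant under both reflections $\sigma,\tau$, so both reverse the flow. The involutions of $\tilde\gamma$ are thus $\sigma$ and $\phi^{-1/2}\tau\phi^{1/2}=\tau\phi^1$. Its circle map is
$$\tilde T=\phi^1+p/q.$$
Put $\zeta=(\int_0^1\xi^{-1})^{-1}$ and $\psi(s)=\zeta\int_0^s\xi^{-1}$. The diffeomorphism $\psi$ is odd, commutes with translation by $1/q$, and satisfies $\psi\circ\phi^1=\psi+\zeta$. Hence $\tilde\gamma\circ\psi^{-1}$ is linear with angle $p/q+\zeta$.

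From now on, constants may depend on $\gamma$ and $\eta$, but not on $\beta$. As $\beta\to0$ we have $\zeta\to0$. Once $0<\zeta<1/(2q^2)$, Legendre's theorem says that $p/q$ is a convergent of $p/q+\zeta$. Thus $\tilde T^q-p=\phi^q$ equals $h_n$ for some level $n$ of $\tilde T$.

The derivative of $\log\xi(\phi^ts)$ in $t$ is $\xi'(\phi^ts)$, which is bounded. Therefore
$$m_n(s)=\int_0^q\xi(\phi^ts)\,dt\asymp\beta+\sin^2(\pi qs).$$
It follows that $m_n(0)\asymp\beta$ and $R_n\asymp\beta^{-3/2}$. Since $0$ is a critical point of $\gamma_u$, Proposition 12, applied in the parametrization $\tilde\gamma$, gives
$$t_{\rm rel}\le C(\beta^{-3/2}+A^2\beta^3).$$
Substitute $\beta=A^{-4/9}$. ∎

*Proof of Theorem 2.* Apply Lemma 13 to a circle, with one fixed small $\eta$. The resulting ovals are real-analytic and belong to a single class $\mathcal O_K$. Lemma 4 gives the bound on the mixing time. ∎

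*Proof of Theorem 3(a).* Here constants may depend on the oval.

Suppose first that $\theta$ is irrational. Fix $H\ge1$ and use (9) with $\delta=HA^{-4/9}$. The corresponding level tends to infinity with $A$, so $\Theta_n\to\infty$ by Proposition 7. Hence $\limsup A^{2/3}\Lambda\le CH^{-3}$. Since $H$ is arbitrary, the claim follows.

For rational $\theta$ we prove the stronger bound $\Lambda\le CA^{-3/4}$. Use Section 3.3 at the last level, where $b(0)=b(1)=0$. If $b$ vanishes on $[0,1]$, a fixed bump in Lemma 11 gives $\Lambda\le CA^{-2}$.

Otherwise, fix a component $E=(y_-,y_+)\subset[0,1]$ of $\{b\ne0\}$ and a point $y_0\in E$. Then $E=\bigcup_kJ_k$. Take $\Psi$ from Lemma 9, and set
$$\mathcal R(y)=\Big|\int_{y_0}^yb^{-2}\Big|,\qquad H=A^{3/4},\qquad\chi=(1-\mathcal R/H)_+\mathbf 1_E,\qquad f=\chi\Psi.$$
Since $b$ is Lipschitz, $\mathcal R$ tends to infinity at both ends of $E$. For large $A$, the function $f$ is therefore admissible, with $\|f\|\ge c$. By (5), $\|f\circ g-f\|^2\le C/H$.

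By (2), $1/|b|\le C(1+\mathcal R)$ on $E$. This gives $|\chi'|\le C/|b|$, and hence $|f'|\le C/|b|$.

The support of $\Psi$ in $E$ stays a positive distance from $Z\setminus\{y_-,y_+\}$. If an endpoint $y_\pm$ belongs to $Z$, Lemma 8(b) gives $b'(y_\pm)=0$. In that case $|b(y)|\le C|y-y_\pm|^2$, so $1+\mathcal R(y)\ge c|y-y_\pm|^{-3}$. In all cases $D\ge cH^{-1/3}$ on the support of $f$, and
$$\|f'/D\|^2\le CH^{2/3}\int_{\{\chi>0\}}b^{-2}\le CH^{5/3}.$$
Lemma 11 now gives $\Lambda\le C(H^{-1}+A^{-2}H^{5/3})\le CA^{-3/4}$. ∎

*Proof of Theorem 3(b).* We use approximation by conjugation, due to Anosov and Katok [1], in the Baire category form of Fathi and Herman [4]; see also [5].

The parametrized ovals form an open subset of $C^\infty(\mathbb T,\mathbb R^2)$. Let $\mathcal L$ be the closure of the linearizable ones within this open set. It is a Baire space and contains the circles. Put
$$\mathcal U_k=\{\gamma\in\mathcal L:\ t_{\rm rel}<\omega(A)A^{2/3}\text{ for some }A\ge k\}.$$

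For fixed $A$, the density of $\pi$ is positive on the square and depends continuously on $\gamma$ in the uniform norm. A small change of $\gamma$ thus changes every $Q(f_1,f_2)$ and every variance by a factor uniformly close to $1$. So $\Lambda$ and $t_{\rm rel}$ are continuous in $\gamma$, and $\mathcal U_k$ is open.

To prove density, it suffices to approximate a linearizable $\gamma$. After a fixed reparametrization, we may assume that it is linear. Replacing $\gamma_v(s)$ by $\gamma_v(s+\varepsilon)$ changes its angle by $2\varepsilon$, so we may also assume that the angle is rational.

Apply Lemma 13. First choose $\eta$ so that $\tilde\gamma$ lies in the prescribed neighborhood for every $\beta$. Then choose $A\ge k$ large enough that $\omega(A)>C(\gamma,\eta)$, and put $\beta=A^{-4/9}$. The resulting oval belongs to $\mathcal U_k$.

By Baire's theorem, $\bigcap_k\mathcal U_k$ is dense in $\mathcal L$. Every oval in this intersection has the required property. ∎
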